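\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\bf The Winner Problem under Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract.}
Let $A_n$ be the index of the largest of $n$ continuous random variables. For independent variables whose tails are, in a uniform sense, asymptotically proportional to numbers $c_i$ with divergent sum, Davydov and Rotar proved that $P(A_n=i)\sim c_i/(c_1+\dots+c_n)$ uniformly in $i$. We prove this local limit theorem for variables joined by a Gaussian copula, under weaker conditions on the margins and an explicit condition on the correlations that is void in the independent case.

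We then find necessary and sufficient conditions when the margins are those of Davydov and Rotar with $c_i=i^s$, $s\ge0$, and the Gaussian copula is stationary with correlations $\rho_k$ decreasing to zero. The limit law of $A_n/n$ is the same as under independence if and only if $(\rho_n-\rho_{2n})\ln n\to0$. The local theorem is equivalent to this condition if $s=0$, and to Berman's condition $\rho_n\ln n\to0$ if $s>0$. When only the first condition holds, we find the logarithmic asymptotics of the correction factor.
\end{quote}

\noindent Keywords: argmaximum, local limit theorem, Gaussian copula, Berman's condition.

\section{Introduction}

Let $X_1,\dots,X_n$ be random variables (r.v.'s) with continuous distribution functions (d.f.'s) $F_i$, viewed as the scores of $n$ players. Put
\[
M_n=\max_{i\le n}X_i,\qquad A_n=\arg\max_{i\le n}X_i,\qquad p_{in}=P(A_n=i),\qquad \nu_i=-\ln F_i .
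\]
The winner problem asks for the behavior of $p_{in}$ when $n$ is large.

Davydov and Rotar \cite{DR} considered positive r.v.'s such that
\begin{equation}\label{DR}
\nu_i(x)=c_ir(x)(1+\delta_i(x)),\qquad \lim_{x\to\infty}\sup_i|\delta_i(x)|=0,\qquad -m\le\delta_i(x)\le M .
\end{equation}
Here $c_i>0$, $m<1$, $M<\infty$, and $r$ is positive, continuous and non-increasing on $(0,\infty)$, with $r(0+)=\infty$ and $r(\infty)=0$. Their main theorem says that if the $X$'s are \emph{independent} and $b_n=c_1+\dots+c_n\to\infty$, then, with $\alpha_{in}=c_i/b_n$,
\begin{equation}\label{LLT}
\max_{i\le n}\left|\frac{p_{in}}{\alpha_{in}}-1\right|\to0 .
\end{equation}
In \cite{DR2} they obtained the weak limit of $A_n/n$ for triangular arrays. Zhang, Miao and Mao \cite{ZMM} treated finitely many Gaussian groups with different variances. All three papers assume independence.

For dependent Gaussian r.v.'s, the classical theory concerns the value $M_n$. It goes back to Berman \cite{Berman}. Varying levels were considered by H\"usler \cite{Husler}, and strong dependence by Mittal and Ylvisaker \cite{MY} and McCormick \cite{McC}; see also \cite{LLR} and the recent paper \cite{LM}. On the location of the maximum, the closest result we know is due to Samorodnitsky and Shen \cite{SS}. For stationary processes under mixing and regularity assumptions, they showed that the rescaled density of the location tends to $1$ away from the ends of the interval. An exact expression for $p_{nn}$ for stationary Gaussian sequences is given in \cite{FKP}. In these two papers the margins are identical.

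The aim of this paper is to remove independence from (\ref{LLT}). Throughout,
\begin{equation}\label{model}
X_i=F_i^{-1}(\Phi(Z_i)),
\end{equation}
where $\Phi$ is the standard normal d.f., $F_i^{-1}$ is the quantile function, and the $Z_i$ are jointly Gaussian and standard, with correlations $\rho_{ij}\in(-1,1)$ for $i\ne j$. The winner is then a.s.\ unique. Arbitrary independent continuous r.v.'s correspond to $\rho_{ij}=0$.

Theorem \ref{th1} proves (\ref{LLT}) in this model under an explicit condition on the $\rho_{ij}$, and contains the theorem of \cite{DR}. For stationary monotone correlations tending to zero and power weights $c_i$, Theorems \ref{th2} and \ref{th3} determine exactly how much dependence the integral and local theorems tolerate.

The proof in \cite{DR} rests on a product formula that is no longer available. Nor does a Poisson approximation suffice. It neglects the event that $M_n$ is unusually low, whose probability is much larger than $\alpha_{in}$ when $\alpha_{in}\to0$. We control each player's share of this event by log-concavity.

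\section{Main Results}

In Theorem \ref{th1} and its corollary, $F_i$ and $\rho_{ij}$ may depend on $n$. Let $\alpha_i=\alpha_{in}$ be positive numbers with $\sum_{i\le n}\alpha_i=1$, and let $x_n(y)$, $y>0$, be levels that do not increase in $y$. We use three conditions.
\begin{enumerate}
\item For each $y>0$, uniformly in $i$,
\begin{equation}\label{A1}
\nu_i(x_n(y))\sim\alpha_iy .
\end{equation}
\item There is a constant $B\ge1$ such that, for large $n$ and all $i$,
\begin{equation}\label{A2}
B^{-1}\alpha_iy^{1/B}\le\nu_i(x_n(y))\le B\alpha_iy^B\quad\text{if}\quad 1\le y\le(\min_j\alpha_j)^{-1/B}.
\end{equation}
\item The correlations satisfy
\begin{equation}\label{A3}
\Delta_n:=\max_i\sum_{j\ne i}\alpha_j\theta_{ij}e^{\theta_{ij}}\to0,\quad\text{where}\quad
\theta_{ij}=\frac{|\rho_{ij}|}{1+|\rho_{ij}|}\,\ln\frac1{\alpha_i\alpha_j}.
\end{equation}
\end{enumerate}

\subsection{A local limit theorem}

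\begin{Theorem}\label{th1}
In model (\ref{model}), conditions (\ref{A1})--(\ref{A3}) imply (\ref{LLT}). Moreover, for each $y>0$, uniformly in $i$,
\[
P(A_n=i,\ M_n\le x_n(y))\sim\alpha_ie^{-y}.
\]
\end{Theorem}

If (\ref{DR}) holds and $b_n\to\infty$, take $\alpha_i=c_i/b_n$ and $x_n(y)=r^{-1}(y/b_n)$, where $r^{-1}(t)=\sup\{x:r(x)\ge t\}$. Then $x_n(y)\to\infty$ and $\nu_i(x_n(y))=\alpha_iy(1+\delta_i(x_n(y)))$, so (\ref{A1}) and (\ref{A2}) hold. Under independence $\Delta_n=0$, and we recover the theorem of \cite{DR}. As there, the weights may be arbitrarily small, and some may stay away from zero.

Condition (\ref{A3}) is easy to check if, for some constants $a_1,a_2>0$ and large $n$,
\begin{equation}\label{W}
n^{-a_1}\le\alpha_i\le n^{-a_2}\ \text{ for all }i,\qquad \max_{i<n}|\ln(\alpha_{i+1}/\alpha_i)|=o(\ln n).
\end{equation}
This is so for $\alpha_i=c_i/b_n$ if the $c_i$ vary regularly with index greater than $-1$, or are bounded away from $0$ and $\infty$.

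\begin{Corollary}\label{cor}
Assume (\ref{A1}), (\ref{A2}) and (\ref{W}). Let $|\rho_{ij}|\le\bar\rho_{|i-j|}$ for $i\neq j$, where $\bar\rho_k<1$ is a fixed sequence with $\bar\rho_k\ln k\to0$. Then the conclusions of Theorem \ref{th1} hold.
\end{Corollary}

\subsection{An integral limit theorem and exact conditions}

The next two theorems concern the following scheme.
\begin{description}
\item[(S)] The sequence $(Z_i)$ is stationary, and $\rho_k=\Cov(Z_1,Z_{1+k})$ is non-increasing and tends to $0$. The margins satisfy (\ref{DR}) with $c_i=i^s$ for some $s\ge0$, and $\alpha_{in}=c_i/b_n$.
\end{description}
Note that (S) forces $\rho_1<1$. For independent r.v.'s with these margins, $A_n/n$ has the limiting d.f.\ $x^{s+1}$ on $[0,1]$; see \cite{DR}.

\begin{Theorem}\label{th2}
Under {\rm(S)}, the following statements are equivalent:
\begin{description}
\item[(a)] $P(A_n/n\le x)\to x^{s+1}$ for all $x\in[0,1]$;
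\item[(b)] $\sum_{i\le n}|p_{in}-\alpha_{in}|\to0$;
\item[(c)] the correlations satisfy
\begin{equation}\label{slow}
(\rho_n-\rho_{2n})\ln n\to0 .
\end{equation}
\end{description}
\end{Theorem}

\begin{Theorem}\label{th3}
Assume {\rm(S)}.
\begin{description}
\item[(A)] If (\ref{slow}) holds, then, uniformly in $i\le n$,
\begin{equation}\label{exp}
\ln\frac{p_{in}}{\alpha_{in}}=-(2+o(1))(\beta_{in}-1)\,\rho_n\ln n+o(1),\qquad
\beta_{in}=\sqrt{1+\frac{s\ln(n/i)}{\ln n}} .
\end{equation}
\item[(B)] For $s=0$, relation (\ref{LLT}) holds if and only if (\ref{slow}) does. For $s>0$, it holds if and only if $\rho_n\ln n\to0$.
\end{description}
\end{Theorem}

\noindent{\bf Proof of (B), given (A) and Theorem \ref{th2}.} Both stated conditions imply (\ref{slow}), and $\beta_{in}=1$ if $s=0$. So their sufficiency follows from (\ref{exp}). Conversely, (\ref{LLT}) implies (b), and hence (\ref{slow}). If $s>0$, then (\ref{exp}) with $i=1$ and $\beta_{1n}=\sqrt{1+s}$ gives $\rho_n\ln n\to0$. \done

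For monotone correlations, (\ref{slow}) is equivalent to the condition under which McCormick \cite{McC} obtained a Gumbel limit for the studentized maximum; see Section \ref{rem}. Theorem \ref{th1} and Corollary \ref{cor} are proved in Section \ref{proofs}, and Theorems \ref{th2} and \ref{th3}(A) in Section \ref{decay}.

\section{Proofs}\label{proofs}

\subsection{A basic estimate}

Put $H=-\ln\Phi$, $v=H^{-1}$ and $q=-H'/H$. Then
\[
\{X_i\le x\}=\{Z_i\le v(\nu_i(x))\},\qquad P(Z_i\le v(t))=e^{-t}.
\]
By Mills' ratio, as $z\to\infty$,
\begin{equation}\label{mills}
\ln H(z)=-z^2/2-\ln(z\sqrt{2\pi})+o(1),\qquad q(z)\sim z .
\end{equation}

We use the normal comparison inequality in the form of Li and Shao \cite[Theorem 2.1]{LS}. If $Z$ and $Z'$ are Gaussian vectors with standard margins and correlations $\rho_{jk}$ and $\rho'_{jk}$, then for all real $z_j$,
\begin{multline}\label{comp}
|P(Z_j\le z_j\ \forall j)-P(Z'_j\le z_j\ \forall j)|\\
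\le\frac1{2\pi}\sum_{j<k}|\arcsin\rho_{jk}-\arcsin\rho'_{jk}|
\exp\left\{-\frac{z_j^2+z_k^2}{2(1+\max(|\rho_{jk}|,|\rho'_{jk}|))}\right\}.
\end{multline}

\begin{Lemma}\label{basic}
Let $D\ge1$, $\alpha_j/D\le t_j\le D\alpha_j$ and $z_j=v(t_j)$ for $j\le n$. For every $J\subset\{1,\dots,n\}$ and every $i$,
\begin{align*}
P(Z_j\le z_j,\ j\in J)&=\exp\Big\{-\sum_{j\in J}t_j\Big\}+O(\Delta_n),\\
P(Z_i>z_i;\ Z_j\le z_j,\ j\ne i)&=(1-e^{-t_i})\exp\Big\{-\sum_{j\ne i}t_j\Big\}+O(\alpha_i\Delta_n),
\end{align*}
with constants depending only on $D$.
\end{Lemma}

\noindent{\bf Proof.} We have $e^{-z^2/2}\le C(1+|z|)H(z)$ for all $z$, and $H(z)\le e^{-z^2/2}$ for $z\ge0$. Since also $z_j\ge v(D)$,
\[
e^{-z_j^2/2}\le C(1+|z_j|)\alpha_j,\qquad z_j^2/2\le\ln(1/\alpha_j)+C .
\]
For $j\ne k$ we have $\alpha_j\alpha_k\le1/4$, so $(1+|z_j|)(1+|z_k|)\le C\ln(1/(\alpha_j\alpha_k))$. Writing $\frac1{1+|\rho|}=1-\frac{|\rho|}{1+|\rho|}$, we get
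\[
|\arcsin\rho_{jk}|\exp\left\{-\frac{z_j^2+z_k^2}{2(1+|\rho_{jk}|)}\right\}\le C\alpha_j\alpha_k\theta_{jk}e^{\theta_{jk}}.
\]
Comparison with independent r.v.'s in (\ref{comp}) gives the first formula.

Next compare $Z$ with the vector in which $Z_i$ alone is replaced by an independent copy. Only pairs containing $i$ contribute to (\ref{comp}). So the indicators of $\{Z_i>z_i\}$ and $\{Z_j\le z_j,\ j\ne i\}$ have covariance $O(\alpha_i\Delta_n)$. The second formula now follows from the first, since $1-e^{-t_i}\le D\alpha_i$. \done

We also need two results of Pr\'ekopa \cite{Prekopa}. Marginals of log-concave functions are log-concave. Also, a Gaussian measure $G$ satisfies $G(tU+(1-t)U')\ge G(U)^tG(U')^{1-t}$ for convex sets $U,U'$ and $0<t<1$.

The function $\Phi(z)/\Phi'(z)=\int_0^\infty e^{zt-t^2/2}dt$ is log-convex. Hence $H(z)=\int_z^\infty\Phi'/\Phi$ is log-concave. The inverse of a decreasing concave function is concave, so
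\begin{equation}\label{concave}
t\mapsto v(e^t)\ \text{ is concave on }\mathbb R .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

It is enough to consider an arbitrary sequence $i=i_n$, and a subsequence along which $\alpha_i\to a\in[0,1]$.

\medskip\noindent\emph{Step 1: typical levels.} Let $M'=\max_{j\ne i}X_j$ and $x_n(0)=\infty$. By (\ref{A1}) and Lemma \ref{basic}, for $y,y'\ge0$,
\begin{equation}\label{two}
\alpha_i^{-1}P(X_i>x_n(y),\ M'\le x_n(y'))\to e^{-(1-a)y'}\int_0^ye^{-at}dt .
\end{equation}
Take a partition $0=y_0<\dots<y_l=y$. On the event $x_n(y_k)<X_i\le x_n(y_{k-1})$, player $i$ wins if $M'\le x_n(y_k)$, and only if $M'\le x_n(y_{k-1})$. Apply (\ref{two}) to both bounds, sum over $k$, and refine the partition. This gives
\begin{equation}\label{high}
\alpha_i^{-1}P(A_n=i,\ M_n>x_n(y))\to\int_0^ye^{-(1-a)t}e^{-at}dt=1-e^{-y}.
\end{equation}
Both assertions of the theorem will follow once we prove that
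\begin{equation}\label{low}
\lim_{y\to\infty}\limsup_n\ \alpha_i^{-1}P(A_n=i,\ M_n\le x_n(y))=0 .
\end{equation}

\medskip\noindent\emph{Step 2: low levels.} If $a>0$, then (\ref{low}) holds because $P(M_n\le x_n(y))\to e^{-y}$ by Lemma \ref{basic}. Let $a=0$, and put
\[
z=v(\alpha_i)\to\infty,\qquad T=\left\lfloor\frac{\ln(1/\alpha_i)}{2B}\right\rfloor .
\]
For $0\le t\le T$, condition (\ref{A2}) gives $\nu_i(x_n(e^t))\le\alpha_ie^{B(t+1)}\le e^B\alpha_i^{1/2}$. By (\ref{mills}), $v(e^B\alpha_i^{1/2})\sim z/\sqrt2$. So for large $n$ we have $q\ge z/2$ on $[v(e^B\alpha_i^{1/2}),z]$, and therefore
\begin{equation}\label{line}
v(\nu_i(x_n(e^t)))\ge z-2B(t+1)/z,\qquad 0\le t\le T .
\end{equation}

For real $t$, let $\mathcal E_t=\{Z_j\le v(\alpha_je^{t/B}/B)\text{ for all }j\ne i\}$, and set
\[
f_n(t)=P(\mathcal E_t),\qquad g_n(t)=\alpha_i^{-1}P\big(\{Z_i>z-2B(t+2)/z\}\cap\mathcal E_t\big).
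\]
Split the range of $M_n$ at the points $x_n(e^l)$. By (\ref{A2}) and (\ref{line}), for integers $0\le k<T$,
\begin{equation}\label{split}
\alpha_i^{-1}P(A_n=i,\ M_n\le x_n(e^k))\le\sum_{l=k}^{T-1}g_n(l)+\alpha_i^{-1}f_n(T).
\end{equation}

By (\ref{concave}), the inequalities defining $f_n$ and $g_n$ describe convex sets of points $(Z,t)$. Hence $f_n$ and $g_n$ are log-concave. For fixed $c$, (\ref{mills}) gives $H(z-c/z)\sim\alpha_ie^c$. So Lemma \ref{basic} shows that, for fixed $t$,
\[
\ln f_n(t)\to-e^{t/B}/B,\qquad \ln g_n(t)\to2B(t+2)-e^{t/B}/B .
\]
Choose an integer $k_0\ge0$ such that both limits decrease by more than $4B$ between $k_0$ and $k_0+1$. For large $n$ the same is true of $\ln f_n$ and $\ln g_n$. By concavity,
\[
f_n(l)+g_n(l)\le Ce^{-4Bl}\quad\text{for all integers }l\ge k_0,
\]
with $C$ independent of $n$. Since $e^{-4BT}\le e^{4B}\alpha_i^2$, the right-hand side of (\ref{split}) is $O(e^{-4Bk}+\alpha_i)$ for $k\ge k_0$. This proves (\ref{low}). \done

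The proof applies equally when $n$ runs through a subsequence.

\subsection{Proof of Corollary \ref{cor}}

\begin{Lemma}\label{near}
Assume (\ref{W}). Let $|\rho_{ij}|\le\bar\rho_{|i-j|}+o(1)$ uniformly in $i\ne j$, where $\bar\rho_k<1$ is a fixed sequence tending to $0$. Then the terms with $|i-j|\le n^{a_2/2}$ contribute $o(1)$ to $\Delta_n$.
\end{Lemma}

\noindent{\bf Proof.} Choose $k_0$ so that $2a_1\bar\rho_k<a_2/5$ for $k>k_0$. For $k_0<|i-j|\le n^{a_2/2}$ and large $n$, we have $\theta_{ij}\le(a_2/4)\ln n$. These terms contribute $O(n^{a_2/2-a_2+a_2/4}\ln n)=o(1)$.

For $|i-j|\le k_0$, (\ref{W}) gives $\ln\alpha_i\sim\ln\alpha_j$. So $\theta_{ij}\le b\ln(1/\alpha_j)$ for a constant $b<1$ and large $n$. Each of these at most $2k_0$ terms is bounded by $\alpha_j^{1-b}\ln(1/\alpha_j)=o(1)$. \done

Under the assumptions of the corollary, $\theta_{ij}\le2a_1\bar\rho_{|i-j|}\ln n\to0$ uniformly over $|i-j|>n^{a_2/2}$. Together with Lemma \ref{near}, this gives (\ref{A3}). \done

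\section{On the decay of correlations (condition (\ref{slow}))}\label{decay}

In this section we assume (S). We start with examples. The sequences in Examples 2 and 3 are convex, and so are correlation functions by P\'olya's criterion.

\medskip\noindent{\bf EXAMPLES.}
\begin{enumerate}
\item If $\rho_k=O(k^{-\vartheta})$ for some $\vartheta>0$, then (\ref{LLT}) holds for all $s\ge0$. The correlations need not be summable.
\item Let $\rho_k=(\ln(e+k))^{-\vartheta}$, $0<\vartheta\le1$. Then (\ref{slow}) holds and Berman's condition fails. For $s=0$, all players, including the first and the last, have $p_{in}\sim1/n$. For $s>0$, the integral theorem holds and the local one does not. The ratio $p_{1n}/\alpha_{1n}$ tends to $\exp\{-2(\sqrt{1+s}-1)\}$ if $\vartheta=1$, and to $0$ if $\vartheta<1$.
\item Let $\rho_k=\sum_{j\ge1}2^{-j}(1-k/N_j)_+$ with $N_j=2^{4^j}$. Then (\ref{slow}) fails along $n=N_j/2$. So, even for identical margins, $A_n/n$ does not converge to the uniform law, although $\rho_k\downarrow0$. \hfill$\square$
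\end{enumerate}

Below, $L=\ln n$, $u=\sqrt{2L}$ and $\rho_{-k}=\rho_k$. The positive constants $c,C,\eps_0$ depend only on $s$, and inequalities are asserted for sufficiently large $n$. We shall use the bounds $(i/n)^s\le n\alpha_i\le s+1$.

\subsection{Choice of scale}

Consider the property
\begin{equation}\label{He}
u^2(\rho_k-\rho_{2n})\le\eps\ln(4n/k)\quad\text{for}\quad n^{1/4}\le k\le2n .
\end{equation}
The second part of the next lemma shows that, however badly (\ref{slow}) fails, there are scales at which it fails only slightly. Its proof starts with a discrete form of F.~Riesz's rising sun argument.

\begin{Lemma}\label{scale}
If (\ref{slow}) holds, then (\ref{He}) holds with some $\eps=\eps_n\to0$. If (\ref{slow}) fails, then for every sufficiently small $\eps>0$ there are infinitely many powers of two $n$ that satisfy (\ref{He}) and
\begin{equation}\label{drop}
u^2(\rho_{n/4}-\rho_{n/2})\ge c\eps .
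\end{equation}
\end{Lemma}

\noindent{\bf Proof.} The difference $\rho_k-\rho_{2n}$ is bounded by a sum of at most $\log_2(4n/k)$ terms $\rho_l-\rho_{2l}$ with $l\ge k$. This proves the first claim.

Let $d_j=\rho_{2^j}-\rho_{2^{j+1}}$, so that $\sum d_j\le1$. If (\ref{slow}) fails, then $\limsup jd_j>0$ by monotonicity. Fix $0<\eta<\limsup jd_j$. The sums $S_l=\sum_{j=1}^l(d_j-\eta/j)$ tend to $-\infty$. So there are arbitrarily large $J_0$ with $S_{J_0}=\min_{0\le l\le J_0}S_l$.

Let $J$ be the first index after $J_0$ with $d_J>\eta/J$, and put $\ell=2^J$. Then $S_{J-1}\le S_{j-1}$ for $1\le j\le J$, which gives $\rho_{2^j}-\rho_\ell\le\eta(J-j)/j$. Consequently,
\begin{equation}\label{past}
\rho_k-\rho_\ell\le C\eta J^{-1}\ln(2\ell/k),\qquad \ell^{1/4}\le k\le \ell .
\end{equation}

To pass beyond lag $\ell$, let $\bar Z_1,\bar Z_2,\dots$ be the averages of the $Z$'s over consecutive blocks of length $\ell/2$. Since $\Cov(\bar Z_1,\bar Z_2)\ge\rho_\ell$, (\ref{past}) gives
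\[
\Var(\bar Z_2-\bar Z_1)\le2(\Var\bar Z_1-\rho_\ell)\le\frac8\ell\sum_{0\le k<\ell/2}(\rho_k-\rho_\ell)\le\frac{C\eta}J
\]
for large $J$. (The lags below $\ell^{1/4}$ contribute $O(\ell^{-3/4})$.) Also $\Var\bar Z_1\ge\rho_\ell$ and $\Cov(\bar Z_1,\bar Z_{18})\le\rho_{8\ell}$. By the triangle inequality in $L^2$,
\[
2(\rho_\ell-\rho_{8\ell})\le\Var(\bar Z_{18}-\bar Z_1)\le17^2\,C\eta/J .
\]
Take $n=4\ell$. The last bound and (\ref{past}) give (\ref{He}) with $\eps=C_0\eta$, where $C_0$ is an absolute constant. The left-hand side of (\ref{drop}) equals $u^2d_J\ge\eta$. \done

\subsection{Conditioning on the slow component}

We now split off a slowly varying part of $Z$. This adapts the removal of a common component in \cite{MY} and \cite{McC}. Suppose that (\ref{He}) holds with $n^{-1/2}\le\eps\le\eps_0$, where $\eps_0$ is small. For a parameter $\lambda\in[0,\ln L]$, put
\[
N=\lceil ne^{-\lambda}\rceil,\qquad \tau^2=\eps(1+\lambda),\qquad
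\kappa_k=\frac1{N^2}\sum_{l,l'=1}^N\rho_{k+l-l'},\qquad K_k=u^2(\kappa_k-\rho_{2n}).
\]
The spectral measure of $\kappa$ is that of $\rho$ multiplied by $|N^{-1}\sum_{l=1}^Ne^{\mathrm il\xi}|^2\le1$. So both $\kappa$ and $\rho-\kappa$ are covariance functions, and we may assume that
\[
Z_i=V_i+\sigma Y_i,\qquad \sigma^2=1-\kappa_0 .
\]
Here $V$ and $Y$ are independent centered stationary Gaussian sequences with covariances $\kappa_k$ and $\rho'_k=(\rho_k-\kappa_k)/\sigma^2$. Since $\rho_k\to0$ and $N\ge n/L$, we have $\kappa_0\to0$ uniformly in $\lambda$.

\medskip\noindent\emph{Bounds for $V$.} Use (\ref{He}) for $k\ge n^{1/4}$ and $\rho_k\le1$ otherwise. This gives
\begin{equation}\label{avg}
u^2\sum_{k=0}^{N-1}(\rho_k-\rho_{2n})\le CN\tau^2 ,
\end{equation}
and hence $K_0\le C\tau^2$. For $k\ge0$,
\[
\kappa_k-\kappa_{k+1}=\frac1{N^2}\sum_{l=1}^N(\rho_{k+1-l}-\rho_{k+l})\ge0 .
\]
It follows that, for $0\le k<n$,
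\begin{equation}\label{K}
0\le K_k-K_{k+1}\le\frac{C\tau^2}N,\qquad 0\le K_k\le C\eps\ln\frac{4n}{k+1}.
\end{equation}
For the first upper bound use (\ref{avg}) and the monotonicity of $\rho$. For the second, use $K_k\le K_0$ if $k\le2N$, and $\kappa_k\le\rho_{\lceil k/2\rceil}$ if $k>2N$.

Let $\omega=u\max_{i,j\le n}(V_i-V_j)$. Recall two facts about the maximum of a finite centered Gaussian family \cite[Theorems 1.3.3 and 2.1.1]{AT}. Its mean is at most $C\int_0^\infty\sqrt{\ln\mathcal N(x)}\,dx$, where $\mathcal N(x)$ is the covering number by $L^2$-balls of radius $x$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2\sigma_*^2)}$, where $\sigma_*^2$ is the largest variance.

In our case $u^2\Var(V_i-V_j)\le C\tau^2\min(1,|i-j|/N)$. So the family $(uV_i)_{i\le n}$ has diameter at most $C\tau$, and $\mathcal N(\tau x)\le1+Ce^\lambda x^{-2}$. Hence
\begin{equation}\label{osc}
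E\omega\le C\sqrt\eps\,(1+\lambda),\qquad P(\omega>E\omega+t)\le e^{-ct^2/\tau^2},\quad t>0 .
\end{equation}

\medskip\noindent\emph{Bounds for $Y$.} Clearly $|\rho'_k|\le\rho_k+o(1)$ uniformly in $k$. Moreover,
\begin{equation}\label{res}
u^2|\rho'_k|\le C\eps\ln\frac{4n}k\quad(n^{1/4}\le k<n),\qquad \frac{u^2}n\sum_{k=1}^{n-1}|\rho'_k|\le C\tau^2e^{-\lambda}.
\end{equation}
The first bound follows from (\ref{He}) and (\ref{K}). In the second, the terms with $k<N$ are controlled by (\ref{avg}) and $K_0\le C\tau^2$. For $N\le k<n$ we have $|\rho_k-\kappa_k|\le\rho_{k-N}-\rho_{k+N}$. The sum of these differences telescopes to at most $\sum_{k=0}^{2N-1}(\rho_k-\rho_{2n})$, which is at most twice the sum in (\ref{avg}).

\medskip\noindent\emph{The conditional game.} For $h\in\mathbb R^n$, let $p_i(h)$ be the probability that player $i$ wins when the scores are $F_j^{-1}(\Phi(h_j+\sigma Y_j))$, $j\le n$. Then $p_{in}=Ep_i(V)$. This game is of the form (\ref{model}), with $Y$ in place of $Z$. Its margins are $\exp\{-\nu_j^h\}$, where
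\[
\ln\nu_j^h(x)=\Psi(\ln\nu_j(x),h_j),\qquad \Psi(t,w)=\ln H\Big(\frac{v(e^t)-w}\sigma\Big).
\]
We have $\frac d{dt}v(e^t)=-1/q(v(e^t))$. So by (\ref{mills}), uniformly for $t\le-L/4$ and for $|w|$ bounded by a given sequence $o(u)$,
\begin{equation}\label{Psi}
\Psi(t,w)\sim t,\qquad \partial_t\Psi(t,w)\to1,\qquad \partial_w\Psi(t,w)\sim\sqrt{2|t|}.
\end{equation}

\begin{Lemma}\label{cond}
Fix a sequence $w_n=o(u)$. Let $h_j=w+g_j/u$, where $|w|\le w_n$ and $|g_j|\le u$. There are numbers $t_j$ such that the weights $\ta_j=\exp\Psi(t_j,h_j)$ sum to $1$ and, uniformly in $j$, $w$, $g$ and $\lambda$,
\begin{gather}
t_n\sim-L,\qquad t_j=t_n+s\ln(j/n)+o(1),\label{tj}\\
\ln\ta_j=\Psi(t_n,w)+(1+o(1))\,s\ln(j/n)+(1+o(1))\,g_j+o(1).\label{ta}
\end{gather}
Furthermore, $p_j(h)\sim\ta_j$ uniformly in $j$ and over any family of such vectors $h$ on which, uniformly,
\begin{equation}\label{l2}
\Big(n\sum_j\ta_j^2\Big)^2\tau^2e^{-\lambda}\to0 .
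\end{equation}
\end{Lemma}

\noindent{\bf Proof.} Choose $x^*$ with $\sum_j\nu_j^h(x^*)=1$, and put $t_j=\ln\nu_j(x^*)$. If $c_nr(x)=n^{-1\pm\eta}$ with fixed $\eta\in(0,1/2)$, then (\ref{DR}) and (\ref{Psi}) give $\sum_j\nu_j^h(x)=n^{\pm\eta+o(1)}$. By monotonicity, $c_nr(x^*)=n^{-1+o(1)}$. In particular $x^*\to\infty$, and (\ref{tj}) follows from (\ref{DR}). To obtain (\ref{ta}), apply (\ref{Psi}) along the path from $(t_n,w)$ to $(t_n,h_j)$ and then to $(t_j,h_j)$.

For the last assertion, it suffices to check the conditions of Theorem \ref{th1} along an arbitrary sequence of vectors $h$ from the family. By (\ref{Psi}) and (\ref{tj}),
\begin{equation}\label{rough}
\ln\ta_j=-L+s\ln(j/n)+o(L).
\end{equation}
So the $\ta_j$ satisfy (\ref{W}) with $a_1=s+2$ and $a_2=1/2$.

Take $x_n(y)=r^{-1}(yr(x^*))$. Uniformly for $0<y\le n^{1/2}$, we have $x_n(y)\to\infty$ and $\nu_j(x_n(y))\sim ye^{t_j}$. By (\ref{Psi}),
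\[
\nu_j^h(x_n(y))=(1+o(1))\,\ta_j\,y^{1+o(1)} .
\]
This gives (\ref{A1}), and also (\ref{A2}) with $B=2(s+2)$.

In (\ref{A3}), the lags up to $n^{1/4}$ are covered by Lemma \ref{near}. At a lag $k>n^{1/4}$, we have $\theta_{ij}\le\theta_k:=(s+2)u^2|\rho'_k|$. If $\eps_0$ is small, then (\ref{res}) gives $\theta_k^3e^{4\theta_k}\le C(4n/k)^{1/2}$. By H\"older's inequality and (\ref{res}), these lags contribute at most
\[
\Big(n\sum_j\ta_j^2\Big)^{1/2}\Big(\frac2n\sum_k\theta_k\Big)^{1/4}\Big(\frac2n\sum_k\theta_k^3e^{4\theta_k}\Big)^{1/4}
\le C\Big(n\sum_j\ta_j^2\Big)^{1/2}(\tau^2e^{-\lambda})^{1/4},
\]
where $k$ runs over $n^{1/4}<k<n$. This tends to $0$ by (\ref{l2}). \done

\subsection{Proof of Theorem \ref{th3}(A)}

By Lemma \ref{scale}, we may take $\lambda=0$ and $\eps=\eps_n\to0$ with $\eps_n\ge n^{-1/2}$. Write $V_1=\sqrt{\kappa_0}\,W$, where $W$ is standard normal, and put $a=u\sqrt{\kappa_0}$. By (\ref{He}) and $K_0\le C\eps$,
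\begin{equation}\label{a}
a^2=2L\rho_n+o(1)=o(L).
\end{equation}
Let $\Omega=\{|W|\le\sqrt{s+2}\,u,\ \omega\le u/2\}$. By (\ref{osc}), $P(\Omega^c)\le2n^{-s-2}\le2\alpha_i/n$ for every $i$. All estimates below are uniform in $i$ and on $\Omega$.

The function $p_i(h)$ is non-decreasing in $h_i$ and non-increasing in the other coordinates. Hence $p_i(h^-)\le p_i(V)\le p_i(h^+)$, where
\[
h_i^\pm=V_1\pm\omega/u,\qquad h_j^\pm=V_1\mp\omega/u\quad(j\ne i).
\]
Fix either sign. Apply Lemma \ref{cond} with $w=V_1\mp\omega/u=o(u)$, $g_i=\pm2\omega$, and $g_j=0$ for $j\ne i$. By (\ref{rough}), $\ta_i\le n^{-1+o(1)}$. Summing the weights (\ref{ta}) over $j\ne i$, we therefore get
\[
e^{\Psi(t_n,w)}\sim(s+1)/n\sim\alpha_n .
\]
Thus $\ta_j=O(1/n)$ for $j\ne i$, and $n\sum_j\ta_j^2=O(1)$. So (\ref{l2}) holds, and $p_i(h^\pm)\sim\ta_i$.

Put $z_j=v(e^{t_j})$. We use $\partial_w\Psi=O(u)$ and $t_i-t_n=\ln(\alpha_i/\alpha_n)+o(1)$, and then (\ref{mills}):
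\begin{align*}
\ln\frac{p_i(h^\pm)}{\alpha_i}
&=[\Psi(t_i,V_1)-t_i]-[\Psi(t_n,V_1)-t_n]+O(\omega)+o(1)\\
&=\frac{V_1(z_i-z_n)}{\sigma^2}-\frac{\kappa_0(z_i^2-z_n^2)}{2\sigma^2}+O(\omega)+o(1).
\end{align*}
Let $\beta=\beta_{in}$. By (\ref{tj}), $z_i+z_n\sim u(\beta+1)$. Since $\frac d{dt}v(e^t)^2\to-2$ as $t\to-\infty$, we also have
\[
z_i^2-z_n^2=(1+o(1))u^2(\beta^2-1)+o(1),\qquad z_i-z_n=(1+o(1))u(\beta-1)+o(1/u).
\]
Set $\gamma=(\beta-1)a$ and $\Gamma=(\beta-1)a^2$. Then $a^2(\beta^2-1)/2=\Gamma+\gamma^2/2$, $\gamma^2\le C\Gamma$, and $\gamma|W|\le\gamma^2+W^2$. So there is a non-random sequence $\zeta_n\to0$ such that, on $\Omega$,
\begin{equation}\label{sandwich}
\Big|\ln\frac{p_i(V)}{\alpha_i}-\Big(\gamma W-\frac{\gamma^2}2-\Gamma\Big)\Big|\le\zeta_n\Gamma+R,\qquad R=\zeta_n(1+W^2)+C\omega .
\end{equation}

It remains to integrate. By (\ref{osc}) and the Cauchy--Schwarz inequality, $Ee^{tR}\to1$ for each fixed $t>0$. For fixed $p>1$, H\"older's inequality therefore gives
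\[
Ee^{\gamma W+R}\le(1+o(1))e^{p\gamma^2/2},\qquad
E[e^{\gamma W-R};\Omega]\ge(1-o(1))\big(E[e^{\gamma W/p};\Omega]\big)^p .
\]
Since $\gamma^2=o(L)$, we have $E[e^{\gamma W/p};\Omega^c]\le e^{\gamma^2}P(\Omega^c)^{1/2}\to0$. So the lower bound equals $(1-o(1))e^{\gamma^2/(2p)}$. As $p>1$ is arbitrary,
\[
E[e^{\gamma W-\gamma^2/2\pm R};\Omega]=\exp\{o(1+\Gamma)\}.
\]
By (\ref{sandwich}), $p_{in}/\alpha_i=\exp\{-(1+o(1))\Gamma+o(1)\}+O(1/n)$. The last term is negligible because $\Gamma=o(L)$. Now (\ref{a}) gives (\ref{exp}). \done

\subsection{Proof of Theorem \ref{th2}}

Assume (c). For fixed $\eta>0$ and $i\ge\eta n$, we have $(\beta_{in}-1)L=O(1)$. Since $\rho_n\to0$, (\ref{exp}) gives $p_{in}\sim\alpha_i$ uniformly in this range. Hence
\[
\sum_i|p_{in}-\alpha_i|=2\sum_i(\alpha_i-p_{in})_+\le2(s+1)\eta+o(1),
\]
and (b) follows. Clearly (b) implies (a).

Now suppose that (c) fails. Put
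\[
I=\{i\le n/10\},\qquad I'=\{n/5<i\le n/2\},\qquad f=\alpha(I')\mathbf 1_I-\alpha(I)\mathbf 1_{I'},
\]
where $\alpha(I)=\sum_{i\in I}\alpha_i$. Then $|f|\le1$ and $\sum_i\alpha_if(i)=0$. Statement (a) would imply $Ef(A_n)\to0$. We show that this is false. Fix a small $\eps$, and let $n$ run through the sequence from the second part of Lemma \ref{scale}.

\medskip\noindent\emph{Step 1: random weights.} Take $w_n=1$ in Lemma \ref{cond}, and let $\zeta_n\to0$ bound the $o(1)$ terms in (\ref{ta}). This bound does not depend on $\lambda$. So we can choose $\lambda\to\infty$ with $\lambda\le\ln L$ and $\zeta_ne^\lambda\to0$. Put
\[
w=\sum_j\alpha_jV_j,\qquad g_i=u(V_i-w),\qquad \xi_i=e^{g_i-K_0/2}.
\]
By (\ref{osc}), for small $\eps$ we have $|w|\le1$ and $\max|g_i|\le\omega\le\lambda/8$ with probability tending to $1$. On this event, (\ref{ta}) with $h=V$ shows that the $\ta_i$ are proportional to $e^{g_i}\{(i/n)^s+O(\zeta_n\lambda)\}$. Here we used $\sup_{0<x\le1}|x^{1+\zeta}-x|=O(|\zeta|)$. Since $\zeta_n\lambda e^{\lambda/4}\to0$,
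\[
n\max_i\ta_i\le Ce^{\lambda/4},\qquad \sum_i\Big|\ta_i-\frac{\alpha_i\xi_i}{\sum_j\alpha_j\xi_j}\Big|\to0 .
\]
The first bound implies (\ref{l2}). Hence, by Lemma \ref{cond},
\begin{equation}\label{ratio}
Ef(A_n)=E\frac{Q_1}{1+Q_0}+o(1),\qquad Q_1=\sum_i\alpha_if(i)\xi_i,\quad Q_0=\sum_i\alpha_i\xi_i-1 .
\end{equation}
Up to a common factor, the weights $\alpha_i\xi_i$ form a discrete version of Kahane's multiplicative chaos \cite{Kahane}. We need only their first two moments.

\medskip\noindent\emph{Step 2: expansion in $\eps$.} Let $U_i=\sum_j\alpha_jK_{|i-j|}$ and $\bar U=\sum_i\alpha_iU_i$. By (\ref{K}), $0\le U_i\le C\eps$. Since $\Cov(g_i,g_j)=K_{|i-j|}-U_i-U_j+\bar U$,
\[
E\xi_i=\exp\{\bar U/2-U_i\},\qquad E\xi_i\xi_j=\exp\{K_{|i-j|}-2U_i-2U_j+2\bar U\}.
\]
The last exponent is at most $C\eps\ln(4n/(|i-j|+1))$ in absolute value. Apply $|e^x-1-x|\le x^2e^{|x|}$. For small $\eps$, the remainders averaged with the weights $\alpha_i\alpha_j\le C/n^2$ are $O(\eps^2)$. Thus
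\begin{gather*}
E(1+Q_0)=1-\bar U/2+O(\eps^2),\qquad E(1+Q_0)^2=1-\bar U+O(\eps^2),\\
EQ_1=-\sum_i\alpha_if(i)U_i+O(\eps^2),\qquad EQ_1^2=O(\eps).
\end{gather*}
The first line gives $EQ_0^2=O(\eps^2)$.

The ratio $Q=Q_1/(1+Q_0)$ satisfies $|Q|\le1$ and $Q=Q_1-Q_0Q$. So $|Q-Q_1|\le|Q_0|(|Q_1|+|Q_0|)$, and $E|Q-Q_1|=O(\eps^{3/2})$. By (\ref{ratio}),
\begin{equation}\label{first}
Ef(A_n)=\sum_{i\in I}\sum_{i'\in I'}\alpha_i\alpha_{i'}(U_{i'}-U_i)+O(\eps^{3/2})+o(1),
\end{equation}
where the constant in $O(\cdot)$ depends only on $s$.

\medskip\noindent\emph{Step 3: the leading term.} Set $\alpha_j=0$ for $j\notin\{1,\dots,n\}$. Then
\[
U_{i+1}-U_i=\sum_{k=0}^{n-1}(K_k-K_{k+1})(\alpha_{i+1+k}-\alpha_{i-k}).
\]
For $i\le n/2$ all terms are non-negative. Indeed, $i-k\ge1$ implies $i+1+k\le n$, and $\alpha_1\le\dots\le\alpha_n$.

If $i\le n/5$ and $n/5\le k\le3n/5$, then $\alpha_{i-k}=0$ and $\alpha_{i+1+k}\ge c/n$. Since $N=o(n)$, the sum of $K_k-K_{k+1}$ over these $k$ is at least $u^2(\rho_{n/4}-\rho_{n/2})$. By (\ref{drop}), $U_{i+1}-U_i\ge c\eps/n$ for $i\le n/5$. Hence $U_{i'}-U_i\ge c\eps$ for all $i\in I$ and $i'\in I'$.

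As $\alpha(I)\alpha(I')\ge c$, (\ref{first}) gives $Ef(A_n)\ge c\eps-C\eps^{3/2}+o(1)$ along our sequence. If $\eps$ was chosen small enough, this stays away from $0$, and (a) fails. \done

\section{Concluding Remarks}\label{rem}

\begin{enumerate}
\item Condition (\ref{A2}) is used only for low levels. Without it, (\ref{high}) still gives $\sum_i|p_{in}-\alpha_i|\to0$. It cannot be omitted from the local theorem, even under independence. Indeed, take $x_n(y)=1/y$, $\nu_j(1/y)=y/n$ for $j\ge2$, and $\nu_1(1/y)=y/n+(y-y_n)_+$ with $y_n=\ln\ln n$. Then (\ref{A1}) holds with $\alpha_i=1/n$, while
\[
p_{1n}\ge\int_{y_n}^\infty e^{-y-(y-y_n)}dy=\frac1{2\ln n}.
\]

\item The condition in \cite{McC} is $n^{-1}\ln n\sum_{k\le n}|\rho_k-\rho_n|\to0$. Under (S), it follows from (\ref{slow}) by Lemma \ref{scale} and (\ref{avg}) with $\lambda=0$. It implies (\ref{slow}) because $\sum_{k\le2n}(\rho_k-\rho_{2n})\ge n(\rho_n-\rho_{2n})$. Thus a known sufficient condition for the studentized value of the maximum turns out to be necessary and sufficient for its location.

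\item Taking identical margins and $i=n$ in Theorem \ref{th3}, we see that under (S) and (\ref{slow}) the probability that $Z_n$ is a record is asymptotic to $1/n$.

\item Condition (\ref{A3}) is sufficient but not necessary: it fails in Example 2 with $s=0$, where (\ref{LLT}) holds. Our necessary and sufficient conditions are proved only in scheme (S). We do not obtain such criteria for non-monotone correlations or general weights, and we do not treat non-Gaussian copulas.
\end{enumerate}

\end{document}
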